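# SIMULTANEOUS MONOTONE APPROXIMATION AND THE CHOICE OF VECTORIAL NORM

Claude

*Autonomous unpublished manuscript*

Let $f_1,\dots,f_n$ be functions on $[0,1]$ whose discontinuities are all of the first kind, let $N$ be a monotone norm on $\mathbb R^n$, and let $h_p$ minimise $N(\|f_1-h\|_p,\dots,\|f_n-h\|_p)$ among nondecreasing functions $h$. We determine the norms $N$ for which, whatever the data, every choice of $h_p$ converges uniformly as $p\to\infty$, and we do the same for $p\to1$. In each case the only obstruction is a particular kind of line segment in the unit sphere of $N$. For a weighted sum of the errors, convergence as $p\to\infty$ holds for all data if the weights have distinct subset sums, and otherwise fails for some $C^\infty$ data.

## 1. INTRODUCTION

To approximate several functions by one, the individual errors must be combined into a single number. Huotari and Sahab [6] single out three ways of doing this for two functions in $L_p$: the $\ell_p$ norm of the errors, their sum, and their maximum. They study the maximum as $p\to1$ and leave the sum for later work. Their list suggests a question which, as far as we know, has not been asked. *For which ways of combining the errors do the best monotone approximations converge at the two ends of the $L_p$ scale?* We answer it for every monotone norm and every finite number of functions.

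For one function, convergence as $p\to\infty$ is due to Ubhaya [11] in the continuous case and to Darst and Sahab [3] when jumps are allowed. It can fail for bounded measurable functions [2]. The limit as $p\to1$ is treated in [4, 7]. Sahab studied the first of the three norms, which varies with $p$; see [9] and the references in [6].

Two statements in [6] about the maximum need amendment. The order-preservation lemma used to prove [6, Theorem 13] is false (Example 7), although that theorem is true and is contained in our Theorem 9. Also, convergence as $p\to\infty$, which [6] reports from [5], fails for some smooth pairs. We know [5] only through that report. In fact the sum and the maximum both admit divergence as $p\to\infty$, while no proper convex combination of them does (Corollary 15).

We now fix notation. Functions equal almost everywhere are identified. Let $Q$ be the closure of the step functions in $L_\infty[0,1]$, that is, the space of functions with discontinuities of the first kind only. Point values refer to the representative that is right continuous on $[0,1)$ and left continuous at $1$. Let $\mathcal M$ be the set of nondecreasing members of $Q$. Throughout, $n\ge2$ and $N$ is a *monotone* norm on $\mathbb R^n$, meaning that $N(u)\le N(z)$ whenever $|u_i|\le|z_i|$ for all $i$. The coordinate vectors are $e_i$, and $u>0$ means $u\in(0,\infty)^n$.

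For $F=(f_1,\dots,f_n)\in Q^n$ and $1\le p\le\infty$, put
$$d_p(h)=(\|f_1-h\|_p,\dots,\|f_n-h\|_p),\qquad V_p=\inf_{h\in\mathcal M}N(d_p(h)).$$
Let $\mu_p(F)$ be the set of minimisers, and let $h_p$ denote any member of it. For $p<\infty$, truncation and Helly's theorem show that $\mu_p(F)$ is nonempty and uniformly bounded by $R=\max_i\|f_i\|_\infty$. We disregard the trivial case $f_1=\dots=f_n\in\mathcal M$, so that $V_p>0$.

Let $B=\{a\ge0: a\cdot u\le N(u)\text{ for all }u\}$. Then $N(u)=\max_{a\in B}a\cdot u$ for $u\ge0$, and a maximising $a$ is said to *support* $N$ at $u$. A *flat segment* is a segment $[u-v,u+v]\subset(0,\infty)^n$, with $v\ne0$, on which $N$ is constant. If $a$ supports $N$ at its midpoint $u$, then $a\cdot v=0$. We call a flat segment

* *diagonal* if $|v_1|=\dots=|v_n|$;
* *balanced* if some $a$ supporting $N$ at $u$ satisfies
$$\sum_{i:\,v_i=t}a_i=\sum_{i:\,v_i=-t}a_i\qquad\text{for every }t>0.$$

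Thus the masses $a_i$, placed at the points $v_i$, always have mean zero, and balance asks that their distribution be symmetric. Every diagonal segment is balanced.

Our principal result, Theorem 13, is that $h_p$ converges for all $F\in Q^n$ as $p\to\infty$ if and only if $N$ has no balanced segment. Theorem 9 says that every choice of $h_p$ converges for all $F\in Q^n$ as $p\to1$ if and only if $N$ has no diagonal segment.

Call $N$ *strict* if $a>0$ whenever $a$ supports $N$ at a point $u>0$. If instead $a_r=0$ for such a pair, then $a\cdot u\le N(u-te_r)\le N(u)=a\cdot u$ for $0\le t\le u_r$. Hence *a norm which is not strict has a balanced segment parallel to a coordinate axis*.

Two general lemmas will be used throughout. Let
$$P_p=\{z:z\ge d_p(h)\text{ for some }h\in\mathcal M\},\qquad A_p=\{a\in B:a\cdot z\ge V_p\text{ for all }z\in P_p\}.$$
If $a\in A_p$ and $h\in\mu_p(F)$, then $a$ supports $N$ at $d_p(h)$, and $h$ minimises $a\cdot d_p$ on $\mathcal M$. We write $a^{(p)}$ for a member of $A_p$.

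**LEMMA 1.** *The set $A_p$ is nonempty, and*
$$b\cdot d_p(h_p)\le V_p\le a^{(p)}\cdot d_p(k)\qquad(b\in B,\ k\in\mathcal M).\tag{$*$}$$
*If $h_p\to h$ uniformly and $a^{(p)}\to a$ along a sequence $p\to q\in\{1,\infty\}$, then $h\in\mu_q(F)$ and $a\in A_q$.*

PROOF: Separate the convex set $P_p$ from the open ball $\{N<V_p\}$ by a vector of dual norm one. This vector is nonnegative because $P_p$ is closed upwards, so it lies in $A_p$. Now $(*)$ is immediate. Passing to the limit in $(*)$ and maximising over $b$ gives $N(d_q(h))\le a\cdot d_q(k)\le N(d_q(k))$ for all $k\in\mathcal M$. ∎

Call distinct $h,k\in\mu_p(F)$ *aligned* if there is an $a\in A_p$ such that, whenever $a_i>0$, one of $f_i-h$ and $f_i-k$ is a nonnegative multiple of the other.

**LEMMA 2.** *If $1<p<\infty$, any two distinct members of $\mu_p(F)$ are aligned. If $1\le p<\infty$ and $\mu_p(F)$ contains an aligned pair, then $N$ has a diagonal segment.*

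PROOF: For $a\in A_p$, the function $a\cdot d_p$ is constant on the convex set $\mu_p(F)$. The first assertion therefore follows from the case of equality in Minkowski's inequality.

Let $h,k$ be aligned, and put $u(s)=d_p(h+s(k-h))$ for $0\le s\le1$. If $a_i>0$, then $f_i=h+\tau_i(k-h)$ with $\tau_i\notin(0,1)$, so $u_i(s)$ is affine with slope $\pm\|k-h\|_p$. Choose $s_0\in(0,1)$ with $u(s_0)>0$. Put $z_i(s)=u_i(s)$ if $a_i>0$, and $z_i(s)=u_i(s_0)/2+(s-s_0)\|k-h\|_p$ otherwise. Near $s_0$ we have $0<z(s)\le u(s)$, and so
$$V_p=a\cdot z(s)\le N(z(s))\le N(u(s))=V_p.$$
Thus $z(s)$ traces a diagonal segment. ∎

## 2. WEIGHTED SIMULTANEOUS APPROXIMATION

In this section $1<p<\infty$. For a nonzero vector $w\ge0$, let $T_{p,w}F$ be the unique minimiser on $\mathcal M$ of $\sum_iw_i^p\|f_i-h\|_p^p$. Every $h_p$ is of this form, but with weights that depend on $p$ and $F$.

**LEMMA 3.** *If $d_p(h_p)>0$, then $h_p=T_{p,w}F$, where $w_i^p=a_i^{(p)}\|f_i-h_p\|_p^{1-p}$. Otherwise $h_p=f_j=T_{p,e_j}F$ for some $j$.*

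PROOF: Let $u=d_p(h_p)>0$. By convexity, $pu_i^{p-1}(x-u_i)\le x^p-u_i^p$ for $x\ge0$. Hence, for $k\in\mathcal M$,
$$0\le p\,a^{(p)}\cdot(d_p(k)-u)\le\sum_iw_i^p\left(\|f_i-k\|_p^p-u_i^p\right).$$
The second assertion is clear. ∎

The next lemma adapts the step function method of [3] and the classical max–min formula [8]. Its limit is a version of strict isotonic regression [10].

**LEMMA 4.** (a) *If $F\le G$ componentwise, then $T_{p,w}F\le T_{p,w}G$.*

(b) *For fixed $F$, the set of all the functions $T_{p,w}F$ is relatively compact in $Q$.*

(c) *As $p\to\infty$ and $w\to w^*>0$, $T_{p,w}F$ has a uniform limit, denoted by $T_{\infty,w^*}F$.*

PROOF: Let $h=T_{p,w}F$ and $k=T_{p,w}G$, where $F\le G$. Convexity gives
$$|f_i-h\wedge k|^p+|g_i-h\vee k|^p\le|f_i-h|^p+|g_i-k|^p.$$
Multiply by $w_i^p$, sum and integrate. Uniqueness gives $h\wedge k=h$, which is (a). Since $T_{p,w}$ commutes with the addition of a constant, it follows that
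$$\|T_{p,w}F-T_{p,w}G\|_\infty\le\max_i\|f_i-g_i\|_\infty$$
for all $F$ and $G$. It therefore suffices to prove (b) and (c) for step functions on a common partition $I_1<\dots<I_m$.

By Jensen's inequality, $T_{p,w}F$ then takes a constant value $y_l\in[-R,R]$ on each $I_l$. This gives (b). Put $\Phi_l(c)=\sum_iw_i^p\int_{I_l}|f_i-c|^p$, and let $m(s,t)$ minimise $\Phi_s+\dots+\Phi_t$. Fix $j$, and let $\alpha$ and $\beta$ be the first and last indices $l$ with $y_l=y_j$. For $t\ge j$ we may lower $y_\alpha,\dots,y_t$ slightly without losing monotonicity, so
$$\sum_{l=\alpha}^t\Phi_l'(y_j)\le\sum_{l=\alpha}^t\Phi_l'(y_l)\le0.$$
Thus $m(\alpha,t)\ge y_j$. Similarly $m(s,\beta)\le y_j$ for $s\le j$, and hence $y_j=\max_{s\le j}\min_{t\ge j}m(s,t)$.

In the limit considered in (c), $(\Phi_s+\dots+\Phi_t)^{1/p}$ converges uniformly on $[-R,R]$ to $\max_i\max_{s\le l\le t}w_i^*|f_i(I_l)-c|$. This convex piecewise linear function has no piece of slope zero, so its minimiser is unique. Therefore every $m(s,t)$ converges, and so does $y_j$. ∎

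Lemmas 3 and 4 give the following.

**COROLLARY 5.** *The set $\bigcup_{1<p<\infty}\mu_p(F)$ is relatively compact in $Q$. In particular, for the functions $h_p$, convergence in measure and uniform convergence are equivalent.*

Property (a) of Lemma 4 does not extend to any other vectorial norm.

**THEOREM 6.** *Fix $p\in(1,\infty)$. There is an order-preserving map $S:Q^n\to\mathcal M$ with $S(F)\in\mu_p(F)$ for all $F$ if and only if $N(u)=(\sum_i\lambda_i|u_i|^p)^{1/p}$ for some $\lambda>0$.*

PROOF: Sufficiency is Lemma 4(a). For necessity, write $(x,y,z)$ for the function with these values on the thirds of $[0,1]$. Let $N$ be differentiable at $u>0$, let $y\in[0,1]^n$, $L\ge1$ and $0<\varepsilon<1$, and put
$$f_i=(u_i-L,\,-u_i-L,\,\varepsilon y_i).$$
On $[0,2/3]$ the constant $-L$ is the best nondecreasing approximation to every $f_i$. So, with $w$ as in Lemma 3, $S(F)=(-L,-L,\varepsilon c)$, where $c$ minimises $\sum_iw_i^p|y_i-c|^p$.

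As $\varepsilon\to0$, we have $d_p(S(F))\to(2/3)^{1/p}u$, and so $a^{(p)}\to\nabla N(u)$. Hence $c$ tends to the minimiser $c(u,y)$ of $\sum_i\lambda_i(u)|y_i-c|^p$, where $\lambda_i(u)=u_i^{1-p}\partial_iN(u)$.

Let $u'>0$ be another point of differentiability. The data built from $u$ with $L=1+\max_i|u_i-u_i'|$ lie below those built from $u'$ with $L=1$. Thus $c(u,y)\le c(u',y)$, and by symmetry equality holds. Since $c(u,e_i)$ determines $\lambda_i(u)/\sum_j\lambda_j(u)$, all the vectors $\lambda(u)$ are proportional to a single $\lambda\ge0$.

Put $N_0(u)=(\sum_i\lambda_iu_i^p)^{1/p}$. The gradients of $N$ and $N_0$ are parallel almost everywhere in $(0,\infty)^n$, and Euler's identity gives $\nabla\ln N=\nabla\ln N_0$ at those points. Both logarithms are locally Lipschitz, so $N/N_0$ is constant. Finally $\lambda>0$, because $N$ is a norm. ∎

**EXAMPLE 7.** Let $N$ be the maximum norm on $\mathbb R^2$. For $f=(0,0,2)$ and $g=(1,-1,3)$, the best approximation to $g$ alone is $(0,0,3)$. It is closer to $f$ than to $g$, so it equals $h_p$. For $f'=(2,0,2)$ and $g'=(1,1,3)$, the same reasoning with the roles exchanged gives $h_p'=(1,1,2)$. Thus $f\le f'$ and $g\le g'$, but $h_p\not\le h_p'$. This contradicts Lemma (i) in the proof of [6, Theorem 13].

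## 3. SIMULTANEOUS MONOTONE $L_p$-APPROXIMATION, $p\to1$

As in [7] and [6], the limit is selected by an entropy. Put $\operatorname{Ent}(g)=\int|g|\ln(|g|/\|g\|_1)$, with $\operatorname{Ent}(0)=0$, and
$$E(h)=(\operatorname{Ent}(f_i-h))_{i=1}^n,\qquad\Gamma(h)=\max_{b\in A_1}b\cdot E(h).$$
Our use of $(*)$, here and in Section 4, is a standard device in the perturbation theory of convex programs [1].

**LEMMA 8.** *Every uniform cluster point $h$ of $h_p$ as $p\downarrow1$ minimises $\Gamma$ on $\mu_1(F)$. Any other minimiser is aligned with $h$.*

PROOF: For $g\ne0$,
$$\frac{d}{dp}\|g\|_p=\frac1p\|g\|_p^{1-p}\int|g|^p\ln\frac{|g|}{\|g\|_p}.$$
This derivative lies between $0$ and $\|g\|_\infty$, so it is jointly continuous on $[1,2]\times L_\infty$, even at $g=0$. By the mean value theorem,
$$\frac{\|g_p\|_p-\|g_p\|_1}{p-1}\to\operatorname{Ent}(g)\quad\text{if }p\downarrow1\text{ and }g_p\to g\text{ uniformly}.\tag{i}$$

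Take a sequence along which $h_p\to h$ and $a^{(p)}\to a$. By Lemma 1, $h\in\mu_1(F)$ and $a\in A_1$. If $b\in A_1$ and $k\in\mu_1(F)$, then $b\cdot d_1(h_p)\ge V_1\ge a^{(p)}\cdot d_1(k)$. Subtract this from $(*)$, divide by $p-1$, and apply (i). We obtain $b\cdot E(h)\le a\cdot E(k)$, so that
$$\Gamma(h)\le a\cdot E(k)\le\Gamma(k)\qquad(k\in\mu_1(F)).\tag{ii}$$
Thus $h$ is a minimiser. If $k$ is another, and $m=(h+k)/2$, then (ii) applied to $m$ gives
$$a\cdot E(m)\ge\tfrac12\left(a\cdot E(h)+a\cdot E(k)\right).\tag{iii}$$

Suppose $a_i>0$. Since $a\cdot d_1$ is constant on $\mu_1(F)$, we have $(f_i-h)(f_i-k)\ge0$ almost everywhere. Strict convexity of $s\ln s$, applied to $|f_i-h|$ and $|f_i-k|$ normalised in $L_1$, then gives $E_i(m)\le\frac12(E_i(h)+E_i(k))$. Equality holds only if one of $f_i-h$, $f_i-k$ is a nonnegative multiple of the other, which includes the case where one of them is zero. By (iii), equality holds whenever $a_i>0$. ∎

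**THEOREM 9.** *The following are equivalent.*

(a) *$N$ has no diagonal segment.*

(b) *$\mu_p(F)$ is a singleton for all $F\in Q^n$ and $1<p<\infty$.*

(c) *For all $F\in Q^n$, every choice of $h_p$ converges uniformly as $p\downarrow1$.*

*When they hold, the limit is the unique minimiser of $\Gamma$ on $\mu_1(F)$.*

PROOF: Under (a) there are no aligned pairs, by Lemma 2. This gives (b). With Corollary 5 and Lemma 8 it also gives (c) and the last assertion.

Suppose $[u-v,u+v]$ is diagonal, with $v_i=t\sigma_i$, $t>0$ and $\sigma_i=\pm1$, and let $a$ support $N$ at $u$. Take the constants $f_i=-\sigma_iu_i$. Since $a\cdot\sigma=0$, every $h\in\mathcal M$ satisfies
$$N(d_p(h))\ge\sum_ia_i\sigma_i\int(h-f_i)=N(u).$$
Every constant in $[-t,t]$ attains this bound for every $p$, so (b) and (c) fail. ∎

The sum of two errors has diagonal segments. For sums, however, only collinear data cause difficulty.

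**COROLLARY 10.** *Let $N(u)=\sum_i\alpha_i|u_i|$ with $\alpha>0$, and let $F\in Q^n$. Either $h_p$ is unique for $1<p<\infty$ and converges uniformly as $p\downarrow1$, or the $f_i$ are collinear and $\mu_p(F)$ is a segment independent of $p\in(1,\infty)$.*

PROOF: If no $\mu_q(F)$ with $1\le q<\infty$ contains an aligned pair, the first alternative holds as above. Otherwise let $h,k$ be such a pair. The associated vector $a\le\alpha$ supports $N$ at both $d_q(h)$ and $d_q(k)$, so $a=\alpha$. Hence $f_i=h+\tau_i(k-h)$ for all $i$, and the sets $\{i:\tau_i\le0\}$ and $\{j:\tau_j\ge1\}$ carry the same total weight $\beta$. For $g\in\mathcal M$ and $1<p<\infty$,
$$N(d_p(g))=\sum_{\tau_i\le0,\ \tau_j\ge1}\frac{\alpha_i\alpha_j}{\beta}\left(\|f_i-g\|_p+\|f_j-g\|_p\right).$$
By the triangle inequality and its case of equality, the minimisers are exactly the members of $\mathcal M$ lying on all the corresponding segments $[f_i,f_j]$, of which $h$ is one. ∎

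For other norms, divergence at $p=1$ is possible even when $h_p$ is unique.

**EXAMPLE 11.** Let $t_k=2^{-k^2}$ for $k\ge2$. For $u\ge0$ in $\mathbb R^3$, write $s=(u_1+u_2)/2$ and $c=(u_1-u_2)/2$, and put
$$N(u)=2s+\sup_kt_k\{u_3-3s-t_k(2s+(-1)^kc)\}.$$
This is a supremum of linear forms with positive coefficients, so it defines a monotone norm. Let $f_1=-1$ and $f_2=1$, and let $f_3$ take the values $4,2,-2,-4$ on the quarters of $[0,1]$.

The data are nonincreasing, so $h_p$ is a constant $c$, by Lemma 3 and the max–min formula. Moreover $|c|\le1$, since otherwise all three errors could be reduced. For such $c$,
$$N(d_p(c))-2=\sup_kt_k\{G_p(c)-t_k(2+(-1)^kc)\},\qquad G_p(c)=\|f_3-c\|_p-3.$$
For $p>1$ the function $G_p$ is positive and strictly convex. The supremum is therefore attained and strictly convex, and $h_p$ is unique.

By (i), $G_p/(p-1)$ tends uniformly on $[-1,1]$ to $H(c)=\operatorname{Ent}(f_3-c)$, which is positive, even and differentiable. Choose $C$ with $CH>3$, and take $p=1+Ct_k$. For large $k$, the terms of index less than $k$ are negative, and those of greater index are $o(t_k^2)$. Hence, uniformly in $c$,
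$$t_k^{-2}\left(N(d_p(c))-2\right)=CH(c)-2-(-1)^kc+o(1).$$
A limit of $h_p$ would minimise both $CH(c)-c$ and $CH(c)+c$ on $[-1,1]$. The first has only positive minimisers and the second only negative ones. So $h_p$ diverges as $p\downarrow1$.

## 4. SIMULTANEOUS MONOTONE $L_p$-APPROXIMATION, $p\to\infty$

At this end of the scale the attainable errors form a polyhedron. The following lemma is a form of Ubhaya's duality formula [11].

**LEMMA 12.** *Let $c_{ij}=\sup_{x\le y}(f_i(x)-f_j(y))$. Then*
$$P_\infty=\{z:z_i+z_j\ge c_{ij}\text{ for }1\le i,j\le n\}.$$

PROOF: If $d_\infty(h)\le z$ and $x\le y$, then $f_i(x)-z_i\le h(x)\le h(y)\le f_j(y)+z_j$. Conversely, if $z$ satisfies the inequalities, then $h(y)=\max_i\sup_{x\le y}(f_i(x)-z_i)$ is nondecreasing and $|f_j-h|\le z_j$ for all $j$. ∎

**THEOREM 13.** (a) *If $N$ has no balanced segment, then for every $F\in Q^n$ the function $h_p$ is unique for $1<p<\infty$ and converges uniformly as $p\to\infty$. Either the limit is one of the $f_j$, or $N$ has a unique minimiser $u>0$ on $P_\infty$ and the limit is $T_{\infty,w}F$ with $w_i=1/u_i$.*

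(b) *If $N$ has a balanced segment, there are continuous $f_1,\dots,f_n$ for which no choice of $h_p$ converges as $p\to\infty$, even in measure. If $N$ is strict or polyhedral, the $f_i$ can be taken in $C^\infty[0,1]$.*

PROOF: Suppose $N$ has no balanced segment. Then $N$ is strict, and $h_p$ is unique by Theorem 9. Let $U$ be the convex set of minimisers of $N$ on $P_\infty$. By Corollary 5 it suffices to identify an arbitrary uniform cluster point $h$. By Lemma 1, $d_\infty(h)\in U$.

If $U$ misses $(0,\infty)^n$, then by convexity some coordinate $z_j$ vanishes throughout $U$, and $h=f_j$.

Suppose $U$ meets $(0,\infty)^n$. If it had two points, it would contain a flat segment $[u-v,u+v]$. Take $a\in A_\infty$. The form $a\cdot z$ is minimised on $P_\infty$ at $u$. By Lemma 12 and Farkas' lemma, $a$ is a nonnegative combination of vectors $e_i+e_j$ with $u_i+u_j=c_{ij}$. For each such pair, $u\pm v\in P_\infty$ forces $v_i=-v_j$. The segment would therefore be balanced.

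Hence $U=\{u\}$ with $u>0$. Along a sequence on which $h_p\to h$ and $a^{(p)}\to a$, the vector $a$ supports $N$ at $u$, so $a>0$. The weights of Lemma 3 consequently satisfy
$$w_i=(a_i^{(p)})^{1/p}\,\|f_i-h_p\|_p^{(1-p)/p}\to1/u_i.$$
Lemma 4(c) now identifies $h$, and (a) is proved.

We divide the proof of (b) into three lemmas. By Corollary 5, only uniform convergence needs to be excluded. A *peak* is a continuous function $\varphi:[-1,1]\to[0,1]$ which equals $1$ at $0$ and vanishes near $\pm1$. Let $D_\varphi(s)$ be the measure of $\{\varphi\ge1-s\}$. For an interval $I$, let $\varphi[I]$ be the affine copy of $\varphi$ on $I$, extended by zero.

**LEMMA (i)** *There are $C^\infty$ peaks $\varphi,\psi$ such that $D_\psi(1/p)/D_\varphi(1/p)$ has lower limit $0$ and upper limit $\infty$ as $p\to\infty$. Moreover, for $\xi=\varphi,\psi$ and large $p$,*
$$D_\xi(1/p)\ge(\ln p)^{-1/2},\qquad\tfrac14D_\xi(1/p)\le\int\xi^p\le\int e^{-p(1-\xi)/2}\le3D_\xi(1/p).$$

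PROOF: Multiply $1-e^{-\rho(|x|)}$ by a smooth cutoff which equals $1$ near $0$ and is supported in $(-1/2,1/2)$. Here $\rho(x)=x^{-3}$ for $\varphi$, and $\rho(x)=x^{-3-\sin\ln\ln(1/x)}$ for $\psi$. In both cases $\rho\ge x^{-2}$ and each derivative of $\rho$ is bounded near $0$ by a power of $1/x$. So the peaks are smooth.

The derivative of $\ln\rho$ with respect to $\ln(1/x)$ is at least $1$. Thus $\rho$ decreases and $\rho(x/2)\ge2\rho(x)$. For small $s$ we have $D_\xi(s)=2\rho^{-1}(\ln(1/s))$. This gives the lower bound for $D_\xi(1/p)$, and also $D_\xi(\sqrt s)\le2D_\xi(s)$. Hence
$$\int e^{-p(1-\xi)/2}\le D_\xi(p^{-1/2})+2e^{-\sqrt p/2}\le3D_\xi(1/p)$$
for large $p$. The remaining inequalities follow from $(1-1/p)^p\ge1/4$ and $\xi\le e^{-(1-\xi)}$.

Finally, if $D_\psi(1/p)=2x$, then $D_\psi(1/p)/D_\varphi(1/p)=x^{-(\sin\ln\ln(1/x))/3}$, which has the stated lower and upper limits. ∎

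**LEMMA (ii)** *If $N$ is strict and has a balanced segment, there are $C^\infty$ data for which no choice of $h_p$ converges.*

PROOF: We shall place the segment in a face of $P_\infty$, and use Lemma (i) to tilt that face alternately in opposite directions.

Let $[u-v,u+v]$ be balanced, with supporting vector $a>0$. Shorten it so that $3\max_i|v_i|\le\min_iu_i$. The set $W=\{v_1,\dots,v_n\}$ is symmetric about $0$. Fix $r$ with $v_r\ne0$, and put $\varphi_r=\psi$ and $\varphi_i=\varphi$ for $i\ne r$.

For each $t\in W$ choose adjacent closed intervals $I_t$, $J_t$ in $(0,1)$, with $I_t$ on the left. Give them all the same length $2\ell$, and make the blocks $I_t\cup J_t$ pairwise disjoint. Let $g$ be a smooth nondecreasing function which is constant on each block and rises by at least $2\max_iu_i$ from each block to the next. Define
$$f_i=g+u_i\varphi_i[I_{v_i}]-u_i\varphi_i[J_{-v_i}].$$
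For $x\le y$,
$$f_i(x)-f_j(y)\le g(x)-g(y)+u_i\chi_{I_{v_i}}(x)+u_j\chi_{J_{-v_j}}(y).$$
Testing at the centres of the intervals and of the blocks, we find that
$$c_{ij}=u_i+u_j\ \text{ if }v_i=-v_j,\qquad c_{ij}=u_i\vee u_j\ \text{ otherwise}.$$
In particular $P_\infty\subset(0,\infty)^n$ and $u\pm v\in P_\infty$.

Put $m(t)=\sum_{v_i=t}a_i$, so that $m(t)=m(-t)$. Summing over ordered pairs, we have
$$a=\sum_{v_i=-v_j}\frac{a_ia_j}{2m(v_i)}(e_i+e_j).$$
Hence $N(z)\ge a\cdot z\ge a\cdot u=N(u)$ on $P_\infty$, and $V_\infty=N(u\pm v)$.

Let $\delta_i=D_{\varphi_i}(1/p)^{1/p}$, which tends to $1$. We claim that, for a suitable constant $C$ and all large $p$,
$$z^{(p)}:=\left(\delta_i^{-1}\|f_i-h_p\|_p+C/p\right)_{i=1}^n\in P_\infty.\tag{iii}$$
Since $\|f_i-h_p\|_p\le2R$, we can choose $C$ so that $z_i^{(p)}\ge\ell^{-1/p}\delta_i^{-1}\|f_i-h_p\|_p+u_i/p$. Let $y_t$ be the value of $h_p-g$ at the common endpoint of $I_t$ and $J_t$. On a subset of $I_{v_i}$ of measure $\ell\delta_i^p$ we have $f_i-h_p\ge u_i(1-1/p)-y_{v_i}$. This and the corresponding estimate on $J_{-v_j}$ give
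$$z_i^{(p)}\ge u_i-y_{v_i},\qquad z_j^{(p)}\ge u_j+y_{-v_j}.$$
If $v_i=-v_j$, addition gives $z_i^{(p)}+z_j^{(p)}\ge c_{ij}$. Otherwise $f_j=g$ on $J_{v_i}$, an interval of length $2\ell\ge\ell\delta_j^p$, and so $z_j^{(p)}\ge y_{v_i}$. Then $z_i^{(p)}+z_j^{(p)}$ is at least $u_i$, and by symmetry at least $u_j$. This proves (iii).

Next fix $\sigma=\pm1$ and put $\bar u=u+\sigma v$. We claim that some $k\in\mathcal M$ satisfies
$$\|f_i-k\|_p\le\delta_i\bar u_i+O(1/p)\qquad(1\le i\le n).\tag{iv}$$
Let $\lambda$ be the piecewise linear function which takes the value $-\sigma t$ at the level of $g$ on $I_t\cup J_t$, and is constant beyond the extreme levels. Its slopes lie in $[-1,1]$, so $k=g+\lambda\circ g\in\mathcal M$.

Outside $I_{v_i}\cup J_{-v_i}$ we have $|f_i-k|\le\max_j|v_j|\le\bar u_i/2$. On each of these two intervals, $\pm(f_i-k)$ is a copy of $\bar u_i-u_i(1-\varphi_i)$, which lies between $-\bar u_i/2$ and $\bar u_ie^{-(1-\varphi_i)/2}$. By Lemma (i),
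$$\|f_i-k\|_p^p\le\bar u_i^p\left(2^{-p}+6\ell\delta_i^p\right)\le7\bar u_i^p\delta_i^p$$
for large $p$. This proves (iv).

Now suppose that $h_p\to h$ uniformly, so that $z^{(p)}\to z=d_\infty(h)$. Put
$$\varepsilon_p=\left(D_\psi(1/p)/D_\varphi(1/p)\right)^{1/p}-1.$$
Given $\tau=\pm1$, Lemma (i) supplies a sequence $p\to\infty$ along which $\tau p\varepsilon_p\to+\infty$. We may assume that $a^{(p)}\to b$ along it. By Lemma 1, $b\in A_\infty$ and $b$ supports $N$ at $z>0$. Hence $b_r>0$.

Insert (iii) and (iv) into $(*)$ and divide by $D_\varphi(1/p)^{1/p}$. The result is
$$b\cdot z^{(p)}+\varepsilon_pb_rz_r^{(p)}\le a^{(p)}\cdot\bar u+\varepsilon_pa_r^{(p)}\bar u_r+O(1/p).$$
Since $b\cdot z^{(p)}\ge V_\infty=N(\bar u)\ge a^{(p)}\cdot\bar u$, the first term on each side may be deleted. Dividing by $|\varepsilon_p|$ and passing to the limit gives $\tau(z_r-\bar u_r)\le0$. This holds for both values of $\tau$, so $z_r=u_r+\sigma v_r$. That in turn holds for both values of $\sigma$, contradicting $v_r\ne0$. ∎

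**LEMMA (v)** *If $N$ is not strict, there are continuous data for which no choice of $h_p$ converges. If $N$ is also polyhedral, the data can be taken in $C^\infty$.*

PROOF: Let $a$ support $N$ at $u>0$, with $a_r=0$. Let $\nu(t)$ be the norm of the vector obtained from $u$ by replacing $u_r$ with $t$. Then $\nu$ is constant on $[0,u_r]$. Increase $u_r$ until this interval of constancy is maximal; $a$ still supports $N$ at $u$. The continuous function $\gamma(s)=\nu((1+s)u_r)-\nu(0)$ is then positive for $s>0$.

We need peaks $\varphi,\psi$ such that, with $\theta_p=(\int\psi^p/\int\varphi^p)^{1/p}-1$, each of the following holds for arbitrarily large $p$:
$$\int\psi^p+4\cdot2^{-p}<\int\varphi^p,\tag{vi}$$
$$\gamma(\theta_p)>2^{-p}.\tag{vii}$$
If $N$ is polyhedral, then $\gamma(s)\ge cs$ for some $c>0$, and the peaks of Lemma (i) suffice.

In general, let $H_{-1}=0$ and $H_k=1-2^{-k}$ for $k\ge0$, and put
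$$g_k(x)=(H_k-H_{k-2})(1-|x|/\ell_k)_+,\qquad\varphi=g_2+g_4+\cdots,\qquad\psi=g_1+g_3+\cdots.$$
The decreasing widths $\ell_k$ are chosen inductively, starting with $\ell_1=1/2$ and $\ell_2=1/4$. At stage $k\ge2$ the two partial sums have maxima $H_k$ and $H_{k-1}$. For some $p_k>k$ they therefore satisfy (vi) if $k$ is even, and (vii) if $k$ is odd. All later terms together change each integral by at most $2\ell_{k+1}$. Choose $\ell_{k+1}$ so small that the strict inequality at $p_k$ persists.

Now write $\tilde\xi=\xi[I]-\xi[J]$, where $I=[0,1/4]$ and $J=[1/4,1/2]$. Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,1/2]$ and $\eta=1/2$ on $[3/4,1]$. Take
$$f_i=u_i\tilde\varphi\quad(i\ne r),\qquad f_r=u_r(\tilde\psi+\eta).$$
For $h\in\mathcal M$ we have $\int h\,|\tilde\xi|^{p-1}\operatorname{sgn}\tilde\xi\le0$, so convexity gives $\int_0^{1/2}|\tilde\xi-h|^p\ge\|\tilde\xi\|_p^p$. With $s_p=\|\tilde\varphi\|_p$, it follows that
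$$\|f_i-h\|_p\ge s_pu_i\quad(i\ne r),\qquad\|f_r-h\|_p\ge s_p(1+\theta_p)u_r.$$
By uniqueness of best $L_p$ approximations, the first inequality is strict unless $h=0$.

If $p$ satisfies (vi), then $d_p(0)\le s_pu$. For $h\ne0$ we obtain
$$N(d_p(0))\le s_p\,a\cdot u<a\cdot d_p(h)\le N(d_p(h)).$$
Thus $h_p=0$, and the only possible limit is $0$.

If $p$ satisfies (vii), then
$$s_p(\nu(0)+2^{-p})\le V_p\le a^{(p)}\cdot d_p(0)\le s_p\nu(0)+a_r^{(p)}u_r,$$
so $a_r^{(p)}\ge s_p2^{-p}/u_r$. Suppose $h_p\to0$ uniformly. Then $d_p(h_p)\to u$. Along these exponents the weights of Lemma 3 are therefore bounded, and $\liminf w_r\ge1/(2u_r)$. Raising $h_p$ by a constant on $[3/4,1]$ preserves monotonicity, and the derivative of the weighted error in this direction is nonnegative. For large $p$ this gives
$$w_r^p\left(u_r/2-\|h_p\|_\infty\right)^{p-1}\le\sum_{i\ne r}w_i^p\|h_p\|_\infty^{p-1}.$$
Taking $p$th roots and letting $p\to\infty$, we obtain $1/4\le0$. This contradiction proves the lemma and completes the proof of Theorem 13. ∎

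## 5. PARTICULAR VECTORIAL NORMS

A strictly convex norm has no flat segment. So for every fixed $\ell_q$ norm with $1<q<\infty$, and every $F\in Q^n$, both limits exist. For weighted sums the criterion of Theorem 13 is arithmetical.

**COROLLARY 14.** *Let $\alpha_1,\dots,\alpha_n>0$, and let $h_p$ minimise $\sum_i\alpha_i\|f_i-h\|_p$ on $\mathcal M$. If the $2^n$ subset sums of the $\alpha_i$ are distinct, then $h_p$ converges uniformly as $p\to\infty$ for every $F\in Q^n$. Otherwise there are $C^\infty$ data for which no choice of $h_p$ converges.*

PROOF: The only supporting vector at a point $u>0$ is $\alpha$, so the norm is strict. A balanced segment gives two disjoint nonempty sets of equal weight, on taking $t=\max_i|v_i|$. Conversely, if two different subsets have equal weight, a small multiple of the difference of their indicator vectors serves as $v$. ∎

Thus the weights $(1,2,4)$ and $(3,5,6,7)$ always give convergence, while $(1,1)$ and $(1,2,3)$ do not.

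**COROLLARY 15.** (a) *If $n\le3$, then $h_p$ converges as $p\to\infty$ for all $F\in Q^n$ if and only if no flat segment is parallel to a vector with entries in $\{-1,0,1\}$.*

(b) *For $0\le\theta\le1$, the minimisers on $\mathcal M$ of*
$$(1-\theta)\max\{\|f-h\|_p,\|g-h\|_p\}+\theta\left(\|f-h\|_p+\|g-h\|_p\right)$$
*converge as $p\to\infty$ for all $f,g\in Q$ if and only if $0<\theta<1$. For $\theta=0$ and $\theta=1$, convergence fails for some $C^\infty$ pair.*

(c) *If $n=2$, all symmetric monotone norms without balanced segments give the same limit as $p\to\infty$.*

PROOF: A flat segment with such a direction is balanced, because $a\cdot v=0$. A norm which is not strict has one. If $N$ is strict and $n\le3$, the entries of a balanced direction form a symmetric set with at most three elements, and so lie in some $\{-t,0,t\}$. This proves (a).

In (b) the norm is polyhedral, and its flat segments have the directions $(\theta,-1)$ and $(-1,\theta)$. Apply (a) and Theorem 13(b).

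For (c), Lemma 12 shows that the minimal points of $P_\infty$ form a point or a segment of slope $-1$. The one nearest the line $z_1=z_2$, say $u$, minimises every symmetric monotone norm on $P_\infty$. By the proof of Theorem 13(a), the limit is $f_j$ if $u_j=0$, and is $T_{\infty,(1/u_1,1/u_2)}F$ if $u>0$. ∎

The restriction $n\le3$ in (a) cannot be dropped.

**EXAMPLE 16.** Let $v\in\mathbb R^4$ be nonzero with $\sum_iv_i=0$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. The function $\sum_iu_i+\frac12|\Pi u|$, where $|\cdot|$ is the Euclidean norm, is sublinear and strictly increasing in each variable. Its restriction to $u\ge0$ therefore defines a strict monotone norm $N$.

On the positive orthant, $N(u)$ depends only on $\Pi u$. The endpoints of a flat segment have positively proportional projections, and homogeneity forces these projections to be equal. So the flat segments are exactly the segments in $(0,\infty)^4$ parallel to $v$.

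If $v=(1,1,1,-3)$, none of them is balanced, and $h_p$ converges as $p\to\infty$ for all $F\in Q^4$. If $v=(1,-1,2,-2)$, those centred at $(1,1,1,1)$ are balanced, since the supporting vector there is $\frac54(1,1,1,1)$. Then $h_p$ diverges for some $C^\infty$ data, although no flat segment is parallel to a vector with entries in $\{-1,0,1\}$.

## REFERENCES

[1] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[2] R.B. Darst, D.A. Legg and D.W. Townsend, 'The Pólya algorithm in $L_\infty$ approximation', *J. Approx. Theory* **38** (1983), 209–220.

[3] R.B. Darst and S. Sahab, 'Approximation of continuous and quasi-continuous functions by monotone functions', *J. Approx. Theory* **38** (1983), 9–27.

[4] R. Huotari and D. Legg, 'Best monotone approximation in $L_1[0,1]$', *Proc. Amer. Math. Soc.* **94** (1985), 279–282.

[5] R. Huotari and S. Sahab, 'Simultaneous monotone $L_p$ approximation, $p\to\infty$', *Canad. Math. Bull.* **34** (1991).

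[6] R. Huotari and S. Sahab, 'Simultaneous monotone approximation in low-order mean', *Bull. Austral. Math. Soc.* **45** (1992), 423–437.

[7] D. Landers and L. Rogge, 'Natural choice of $L_1$-approximants', *J. Approx. Theory* **33** (1981), 268–280.

[8] T. Robertson, F.T. Wright and R.L. Dykstra, *Order restricted statistical inference* (Wiley, Chichester, 1988).

[9] S. Sahab, 'Best simultaneous approximation of quasi-continuous functions by monotone functions', *J. Austral. Math. Soc. Ser. A* **50** (1991).

[10] Q.F. Stout, 'Strict $L_\infty$ isotonic regression', *J. Optim. Theory Appl.* **152** (2012), 121–135.

[11] V.A. Ubhaya, 'Isotone optimization I, II', *J. Approx. Theory* **12** (1974), 146–159, 315–331.
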